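# Maximal Chains and Best Approximations of Increasing Operators on Isotone Cones in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**. In this paper, we give a short proof of J. Li's best approximation theorem for downward isotone cones, together with the fixed point theorem behind it. All the conclusions are read off from the infimum of one maximal chain. We also show that the only tool used, the Hausdorff maximal principle, cannot be avoided, since the best approximation theorem implies the axiom of choice.

## 1. Introduction

Let $K$ be a closed convex cone in a Banach space $X$, with metric projection $P_K$. Best approximation problems and variational inequalities for an operator $f:K\to X$ lead to the inclusion $x\in P_K(f(x))$. When $f$ is discontinuous, one may try to solve it by means of the order $\succcurlyeq$ induced by $K$. The main result of Li [8] is of this kind. We write $\mathcal B(f)$ for the set of solutions, and recall the other terms in Section 2.

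**Theorem** ([8, Theorem 6.1]). *Let a Banach space $X$ be partially ordered by a downward isotone cone $K$, and let $f:K\to X$. Assume that*

a) *$X$ is re-chain-complete;*

b) *every value of $P_K$ is universally re-inductive;*

c) *$f$ is increasing;*

d) *$f(y_*)\preccurlyeq y_*$ for some $y_*\in K$.*

*Then $\mathcal B(f)\cap(y_*]$ is nonempty and re-inductive, and it contains a minimal element of $\mathcal B(f)$.*

Li deduces this from a fixed point theorem for set-valued mappings $F$ on posets [8, Theorem 5.1], which is dual to a result in [7]. The proof studies the set $S$ of points lying above one of their own images, and has four stages:

1. every chain in $S$ is shown to be bounded below in $S$, so that Zorn's lemma applies;
2. minimal points of $S$ are shown to be fixed points;
3. these two facts are used again to bound chains of fixed points;
4. the mapping is truncated at $y_*$ and its hypotheses are verified anew, once in each of the two theorems.

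The shortest treatment known to us is that of Tietz [11, Propositions 2.3 and 2.5], written for the opposite order. It gives an extremal fixed point, and keeps stages 1 and 2 as two propositions joined by Zorn's lemma.

In this paper, the four stages are replaced by one observation:

$$\textit{the infimum of a maximal chain in } S \textit{ is a minimal fixed point.}\tag{1}$$

We need no preliminary result on arbitrary chains in $S$, and none on its minimal points, because the lower bound supplied by universal re-inductivity is already the fixed point. Stages 3 and 4 disappear because the maximal chain can be made to contain any prescribed chain. What remains has the same steps as Tarski's proof [10] that an increasing self-map of a complete lattice has a fixed point.

The ingredients are not new. The set $S$ and the comparisons made in it come from [7, 8, 10, 11], and for single-valued mappings the use of a maximal chain is folklore. The saving over [11] is smaller than the saving over [8]: one argument takes the place of two, and it also gives the re-inductivity statements. Maximal chains in a different auxiliary set appear in Smithson's work on multifunctions [9]. Kono and Voorneveld [6] showed that his argument is invalid, and reproved his theorem by applying Zorn's lemma to partial selections.

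The complete proof consists of Theorems 3.1 and 4.1. Section 5 shows that no proof can do without the axiom of choice, and Section 6 treats variational inequalities.

## 2. Preliminaries

Let $(P,\succcurlyeq)$ be a poset. For $y\in P$ and $A\subseteq P$, put

$$(y]=\{x\in P:x\preccurlyeq y\},\qquad {\uparrow}A=\{x\in P: a\preccurlyeq x\text{ for some }a\in A\}.$$

We follow the terminology of [8]. The poset $P$ is *re-inductive* if each of its chains is bounded below in $P$. It is *re-chain-complete* if each nonempty chain $C$ has an infimum $\wedge C$. A nonempty set $A\subseteq P$ is *universally re-inductive* if each chain contained in ${\uparrow}A$ has a lower bound belonging to $A$.

A set-valued mapping $F$ between posets is *increasing downward* if, whenever $x\preccurlyeq y$, each point of $F(y)$ lies above a point of $F(x)$. Equivalently,

$$x\preccurlyeq y\quad\text{implies}\quad {\uparrow}F(y)\subseteq{\uparrow}F(x).\tag{2}$$

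Reversing the orders gives the notions *inductive*, *chain-complete*, *universally inductive* and *increasing upward*. For $F:P\to 2^P$, we write $\mathcal F(F)=\{x\in P:x\in F(x)\}$.

Let $X$ be a real Banach space and $K$ a closed convex cone with $K\cap(-K)=\{0\}$. We write $x\preccurlyeq y$ if $y-x\in K$, so that ${\uparrow}A=A+K$. For the space $X$, *re-chain-complete* means that each nonempty chain which is bounded below has an infimum, and *chain-complete* is defined dually. Put

$$P_K(z)=\{v\in K:\|z-v\|=\operatorname{dist}(z,K)\},\qquad \mathcal B(f)=\{x\in K:x\in P_K(f(x))\}.$$

The cone $K$ is *downward (upward) isotone* if $P_K$ has nonempty values and is increasing downward (upward).

The following standard form of the axiom of choice is the only result quoted in the proof of the main theorem.

**The Hausdorff Maximal Principle.** *Each chain in a poset is contained in a chain which is maximal under inclusion.*

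## 3. Maximal chains and fixed points of order-increasing downward mappings

**Theorem 3.1** ([8, Theorem 5.1]). *Let $P$ be a re-chain-complete poset and $F:P\to2^P\setminus\{\emptyset\}$. Assume that*

(a) *$F$ is increasing downward;*

(b) *every value of $F$ is universally re-inductive;*

(c) *$y_*\in{\uparrow}F(y_*)$ for some $y_*\in P$.*

*Then $\mathcal F(F)$ and $\mathcal F(F)\cap(y_*]$ are nonempty and re-inductive, and $F$ has a minimal fixed point in $(y_*]$.*

*Proof.* The set $S=\{x\in P:x\in{\uparrow}F(x)\}$ contains $y_*$ and all fixed points. Extend a given nonempty chain $C\subseteq S$ to a maximal chain $M$ of $S$, and let $m=\wedge M$. A point of $S$ below $m$ can be adjoined to $M$, so it belongs to $M$. Hence

$$s\in S\ \text{ and }\ s\preccurlyeq m\quad\text{imply}\quad s=m.\tag{3}$$

By (2), each $x\in M$ satisfies $x\in{\uparrow}F(x)\subseteq{\uparrow}F(m)$. By (b), some $u\in F(m)$ is a lower bound of $M$, that is, $u\preccurlyeq m$. By (2) again, $u\in{\uparrow}F(m)\subseteq{\uparrow}F(u)$. So $u\in S$, and (3) gives $u=m$. Thus $m$ is a fixed point lying below $C$, and by (3) it is a minimal one.

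Taking $C=\{y_*\}$ gives a minimal fixed point in $(y_*]$. Taking for $C$ any nonempty chain in $\mathcal F(F)$, or in $\mathcal F(F)\cap(y_*]$, gives a lower bound in the same set. □

## 4. Best approximation theorems on isotone cones

We now obtain the theorem stated in the introduction.

**Theorem 4.1.** *Let $K$ be a downward isotone cone in a Banach space $X$, let $f:K\to X$, and assume conditions* a)–d) *of Section 1. Then $\mathcal B(f)\cap(y_*]$ is nonempty and re-inductive, and it contains a minimal element of $\mathcal B(f)$.*

*Proof.* Apply Theorem 3.1 to $P=K$ and $F=P_K\circ f$, for which $\mathcal F(F)=\mathcal B(f)$. A nonempty chain in $K$ is bounded below by $0$, so by a) it has an infimum, and this lies in $K$. Condition (a) holds because $f$ is increasing and $P_K$ is increasing downward. Condition (b) is given by b). Finally, d) and property (2) of $P_K$ give $y_*\in P_K(y_*)\subseteq{\uparrow}P_K(f(y_*))$, which is (c). □

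The companion result for upward isotone cones follows in the same way.

**Theorem 4.2** ([8, Theorem 6.2]). *Let $K$ be an upward isotone cone in a Banach space $X$. Assume that $X$ is chain-complete and that the values of $P_K$ are universally inductive. If $f:K\to X$ is increasing and $P_K(f(y_*))\subseteq(y_*]$ for some $y_*\in K$, then $\mathcal B(f)\cap(y_*]$ is nonempty and inductive.*

*Proof.* The poset $P=K\cap(y_*]$ is chain-complete. The mapping $F=P_K\circ f$ is increasing upward and $F(y_*)\subseteq P$, so $F(x)\subseteq P$ for all $x\in P$. Apply Theorem 3.1 to $P$ with the reversed order, using $0$ as the point in (c). □

## 5. Examples of isotone cones and the necessity of the maximal principle

One might hope that the geometry of Banach spaces would allow a proof of Theorem 4.1 with no maximal principle. In this section, we show that this is impossible. We work in Zermelo–Fraenkel set theory without choice (ZF).

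Minimal point theorems were compared with the axiom of choice by Borwein [2]. The idea of encoding a family of sets in a normed space, so that an extremal point makes the choices, is found in Bell and Fremlin [1].

Let $\Gamma$ be a nonempty set and $K$ the cone of nonnegative functions in $l_\infty(\Gamma)$. Let $q$ be a norm equivalent to the supremum norm, such that $|x|\preccurlyeq|y|$ implies $q(x)\le q(y)$. Let $X_q$ be $l_\infty(\Gamma)$ with the norm

$$\|x\|=\max\{q(x^+),q(x^-)\}.$$

This is the usual symmetrization of the asymmetric norm $x\mapsto q(x^+)$ (see [3]). Since $\frac12q(x)\le\|x\|\le q(x)$, the space $X_q$ is complete and $K$ is closed. Pointwise infima show that $X_q$ is re-chain-complete.

**Lemma 5.1.** *The cone $K$ is downward isotone in $X_q$, and for each $z\in X_q$,*

$${\uparrow}P_K(z)=\{w\in K:q((z-w)^+)\le q(z^-)\}.\tag{4}$$

*Proof.* For $v\in K$ we have $(z-v)^-\succcurlyeq z^-$. So $\|z-v\|\ge q(z^-)$, with equality at $v=z^+$. Hence $\operatorname{dist}(z,K)=q(z^-)$ and $P_K(z)\ne\emptyset$.

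If $w\succcurlyeq v\in P_K(z)$, then $q((z-w)^+)\le q((z-v)^+)\le q(z^-)$. Conversely, let $w$ belong to the right side of (4), and put $v=w\wedge z^+\in K$. Then $(z-v)^+=(z-w)^+$ and $(z-v)^-=z^-$, so $v\in P_K(z)$. As $v\preccurlyeq w$, this proves (4). The right side of (4) shrinks when $z$ increases, so $P_K$ satisfies (2). □

The *axiom of multiple choice* states that for each family $(A_i)_{i\in I}$ of nonempty sets there is a family $(E_i)_{i\in I}$ of nonempty finite sets with $E_i\subseteq A_i$. In ZF it implies the axiom of choice (see [4] and [5, Chapter 9]).

**Theorem 5.1.** *In* ZF, *Theorem 4.1 is equivalent to the axiom of choice.*

*Proof.* One implication was proved above. Assume Theorem 4.1, and let $(A_i)_{i\in I}$ be a family of nonempty sets, which we may take to be pairwise disjoint. Let $\Gamma$ be their union together with one new point $o$. Let $\mathcal E$ consist of $\{o\}$ and all finite sets contained in a single $A_i$. Define

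$$q(x)=\sup_{E\in\mathcal E}\frac1{|E|+1}\sum_{a\in E}|x(a)|.$$

Then $\frac12\|x\|_\infty\le q(x)\le\|x\|_\infty$, and Lemma 5.1 applies.

We check condition b). Let $z\in X_q$, let $D$ be a nonempty chain in ${\uparrow}P_K(z)$, and let $w\in K$ be its pointwise infimum. Fix $E\in\mathcal E$ and $\varepsilon>0$. Since $E$ is finite and $D$ is a chain, some $w'\in D$ satisfies $w'\le w+\varepsilon$ on $E$. Applying (4) to $w'$, we get

$$\sum_{a\in E}(z(a)-w(a))^+\le(|E|+1)\,q(z^-)+\varepsilon|E|.$$

As $E$ and $\varepsilon$ are arbitrary, (4) gives $w\in{\uparrow}P_K(z)$. Hence $D$ has a lower bound in $P_K(z)$.

Now let $z(o)=-2$ and $z(a)=2$ for $a\ne o$. Then $q(z^-)=1$. For $w\in K$, the inequality in (4) says that $\sum_{a\in E}\big((2-w(a))^+-1\big)\le1$ for every $i$ and every finite $E\subseteq A_i$. Taking the supremum over $E$ retains only the positive terms, so

$${\uparrow}P_K(z)=\Big\{w\in K:\sum_{a\in A_i}(1-w(a))^+\le1\ \text{ for all }i\in I\Big\},\tag{5}$$

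where each sum is the supremum of its finite subsums.

The constant mapping $f\equiv z$ satisfies c) and d) with $y_*=z^+$. By Theorem 4.1, the set $\mathcal B(f)=P_K(z)$ has a minimal element $m$. It is then also minimal in ${\uparrow}P_K(z)$.

If $m\ge1$ on some $A_i$, then changing one value of $m$ on $A_i$ to $0$ gives a smaller element of (5), which is impossible. So on each $A_i$ the function $(1-m)^+$ takes a positive value. By (5), for each $\delta>0$ it is at least $\delta$ at no more than $1/\delta$ points of $A_i$. It therefore attains its maximum over $A_i$, and the set $E_i$ of maximizers is finite. The family $(E_i)_{i\in I}$ is defined explicitly from $m$. This proves the axiom of multiple choice, and hence the axiom of choice. □

## 6. An application to variational inequalities

Let $J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$ be the duality mapping. Let $\mathcal S(f,K)$ be the set of $x\in K$ for which some $j\in J(x-f(x))$ satisfies

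$$\langle y-x,j\rangle\ge0\quad\text{for all }y\in K.\tag{6}$$

**Theorem 6.1** (compare [8, Theorem 8.1]). *Under the hypotheses of Theorem 4.1, the set $\mathcal S(f,K)\cap(y_*]$ is nonempty and re-inductive, and it contains a minimal element of $\mathcal S(f,K)$.*

*Proof.* By Theorem 4.1, it suffices to recall the classical argument that $\mathcal S(f,K)=\mathcal B(f)$. Let $x\in K$ and $r=\|x-f(x)\|$. If $r=0$, then $x$ lies in both sets, so suppose $r>0$.

If $x\in\mathcal S(f,K)$, then (6) gives $r^2\le\langle y-f(x),j\rangle\le r\|y-f(x)\|$ for all $y\in K$. So $x\in\mathcal B(f)$.

If $x\in\mathcal B(f)$, then the convex set $K-f(x)$ misses the open ball of radius $r$ about $0$. The Hahn–Banach theorem gives $j\in X^*$ with $\|j\|=r$ and $\langle y-f(x),j\rangle\ge r^2$ for all $y\in K$. Equality must hold at $y=x$. Hence $j\in J(x-f(x))$ and (6) holds. □
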